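# Exact asymptotics for the multivariate spike-and-slab LASSO with any number of responses

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Bayesian regression of $q$ correlated responses on $p$ covariates when the sample size $n$ is proportional to $p$, the design is isotropic Gaussian, and the coefficients are drawn from the prior. Take any prior with i.i.d. rows and any known residual covariance, with bounded average signal-to-noise ratio. We prove that the mutual information per coefficient is given by a variational formula over $q\times q$ matrices, with an error $O(p^{-1/26})$ that does not depend on $q$. Thus $q$ may be comparable to $n$ or arbitrarily larger.

For fixed priors with i.i.d. entries and exponential tails, including the multivariate spike-and-slab LASSO, we deduce the asymptotic law of the marginal posteriors, averaged over coefficients. This gives the exact estimation error and the exact interval score of credible intervals. These consequences require a residual precision matrix with eigenvalues bounded away from zero and infinity, and exclude a set of noise levels of vanishing measure. They persist when that matrix is unknown and drawn from a sparse prior. The main tool is a central limit theorem for posterior predictive distributions whose error per response is free of $q$.

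## 1 Introduction

Consider $n$ observations from the multi-outcome regression model

$$
Y=XB+E, \tag{1}
$$

where $X$ is $n\times p$, $B=(\beta_{jk})$ is $p\times q$, and the rows of $E$ are independent $\mathcal N(0,\Sigma)$ vectors with precision matrix $\Omega=\Sigma^{-1}$. The multivariate spike-and-slab LASSO (mSSL) of Deshpande et al. (2019) estimates $B$ and $\Omega$ together. The reason for doing so goes back to Zellner (1962): the residuals of one response carry information about the coefficients of another.

Shen and Deshpande (2022) established posterior contraction for the mSSL when $q$ and the numbers of non-zero parameters are $o(n/\log\max\{p,q\})$. They noted that their rate does not distinguish the mSSL from $q$ separate regressions, although the mSSL does better empirically. They also compared several uncertainty intervals by simulated interval score. In those simulations the design is Gaussian, the three dimensions are comparable, and a fifth of the entries of $B$ are drawn at random from a slab. Their squared rate is about 7 in the largest of these designs, so contraction theory says little there.

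In this paper we ask what the posterior looks like when $n\asymp p$, a fixed fraction of the coefficients is active, and $q$ is unrestricted. We take the design to be isotropic Gaussian and draw $B$ from the prior. The answer involves a single row $b$ of $B$, observed once in Gaussian noise with precision $(n/p)\Gamma$. The matrix $\Gamma$ minimizes

$$
I\big(b;\ b+\mathcal N(0,\tfrac pn\Gamma^{-1})\big)+\frac np\,\mathrm{KL}\big(\mathcal N(0,\Sigma)\,\|\,\mathcal N(0,\Gamma^{-1})\big).
$$

Theorem 1 shows that this minimum is the mutual information per row of $B$, up to an error $o(q)$, uniformly in $q$. It needs only i.i.d. rows, a known $\Omega$ and a second moment bound. Theorem 2 shows that the single-row model also describes the marginal posteriors at most noise levels. It assumes i.i.d. entries with exponential tails and a well-conditioned $\Omega$, which is either known or drawn from a sparse prior. To our knowledge, formulas of this kind have been proved for (1) with general priors and covariances only when $q$ is fixed.

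Section 2 reviews the prior and earlier work. Sections 3.1 and 3.2 prove the two theorems. Section 3.3 compares them with known results and with separate regressions, and Section 3.4 treats credible intervals. Section 4 discusses limitations.

## 2 Background

### 2.1 The mSSL prior

Following Ročková and George (2018), the mSSL draws the entries of $B$ independently from

$$
\pi=\theta\,\mathrm{Laplace}(\lambda_1)+(1-\theta)\,\mathrm{Laplace}(\lambda_0),\qquad \lambda_1\ll\lambda_0 .
$$

The off-diagonal entries of $\Omega$ receive a similar mixture prior. Like Shen and Deshpande (2022), we treat the mixing weights as known. Unlike them, we keep $\pi$ fixed and scale $X$ so that coefficients are of the same order as their standard errors. In this regime $B$ cannot be estimated consistently, and the question is the value of the risk.

### 2.2 Exact Bayesian asymptotics

For $q=1$, Tanaka (2002) and Guo and Verdú (2005) used the replica method to predict both the mutual information and the reduction of posterior marginals to a scalar Gaussian problem. The formula was proved by Reeves and Pfister (2019) and Barbier et al. (2019, 2020). Sáenz and Sur (2026) study posterior marginals in single-response generalized linear models. Aubin et al. (2018) treat matrix coefficients with fixed $q$, under a technical hypothesis that later versions of their method can avoid.

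Interpolation proofs of such formulas rest on the concentration of overlap matrices such as $B^\top B'/p$, where $B'$ is a posterior draw. When $q>p$ this matrix is singular, and it does not concentrate in the sense those proofs require. In the related spiked matrix model, overlap arguments reach rank $o(p^{1/20})$ (Reeves, 2020); see also Barbier et al. (2024). Central limit theorems for random projections, which Reeves and Pfister use, are likewise limited to about $\log p/\log\log p$ dimensions for general distributions (Reeves, 2017).

Our proof uses no overlap concentration. It borrows the following ideas:

- interpolation, for the upper bound (Guerra, 2003; Korada and Macris, 2010);
- the cavity scheme of Aizenman et al. (2003), as applied to inference by Lelarge and Miolane (2019), for the lower bound;
- a rotation that confines one covariate to one observation (Reeves and Pfister, 2019; van den Boom et al., 2021);
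- regularization of a posterior by weak Gaussian side information (Eldan, 2020; El Alaoui and Montanari, 2022).

The main new step is Lemma 3, a central limit theorem that holds for every $q$.

## 3 Asymptotic theory

Write $\delta=n/p$ and fix $\kappa>1$. We use $|\cdot|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the Euclidean, Frobenius and trace norms, $h$ for differential entropy, and $W_2$ for the quadratic Wasserstein distance. The constants in $\lesssim$ and the constants $C$ depend only on $\kappa$, and from Section 3.2 on also on $\pi$. Our assumptions are as follows.

**A1** The entries of $X$ are i.i.d. $\mathcal N(0,1/p)$, the matrices $X$, $B$, $E$ are independent, and $\delta\le\kappa$.

**A2** $\Omega$ is known, and the rows $b_1,\dots,b_p$ of $B$ are i.i.d. copies of a vector $b$ with $\mathbb E|\Omega^{1/2}b|^2\le\kappa q$. We may also observe side information $w_1,\dots,w_p$. The pairs $(b_j,w_j)$ are then i.i.d. copies of $(b,w)$, independent of $(X,E)$.

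**A3** The entries of $B$ are i.i.d. from a fixed, non-degenerate, centered law $\pi$ with $\int e^{c|x|}d\pi<\infty$ for some $c>0$. Also $\delta\ge1/\kappa$.

**A4** $\Omega=s\Omega_*$, where the scale $s\in[1,2]$ is known and the eigenvalues of $\Omega_*$ lie in $[1/\kappa,\kappa]$. Either $\Omega_*$ is known, or it is drawn from a sparse prior independently of $(X,B)$. Here sparse means that $\mathbb E\|\Omega_*-\Omega^\circ\|_F^2=o(q)$ for some function $\Omega^\circ$ of $\Omega_*$ with at most $d_p$ non-zero entries, where $d_p\log(pq)=o(pq)$.

Theorem 1 uses A1 and A2. These allow arbitrary dependence within a row, so they cover group priors, and they bound no individual eigenvalue of $\Omega$. Theorem 2 uses A1, A3 and A4. Assumption A3 covers the prior of Section 2.1 as well as point-mass spikes. Assumption A4 allows an unknown residual graph of average degree $o(n/\log(nq))$.

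For $R\succeq0$ and $z\sim\mathcal N(0,I_q)$, put

$$
\psi(R)=I(b;R^{1/2}b+z\mid w),\qquad \mathsf M(R)=\mathbb E\,\mathrm{Cov}(b\mid R^{1/2}b+z,w).
$$

We use three standard facts, valid for any square-integrable signal (Guo et al., 2005; Reeves et al., 2018). The function $\psi$ is concave. Its gradient is $\mathsf M/2$, which is the I-MMSE identity. Independent observations with matrices $R_1$ and $R_2$ are equivalent to one observation with matrix $R_1+R_2$.

For $\Gamma\succ0$ define

$$
\Psi_\Omega(\Gamma)=\psi(\delta\Gamma)+\frac\delta2\big\{\mathrm{tr}(\Sigma\Gamma)-\log\det(\Sigma\Gamma)-q\big\}.
$$

The second term has compact sublevel sets, so the minimum is attained. Every minimizer satisfies

$$
\Gamma^{-1}=\Sigma+\mathsf M(\delta\Gamma). \tag{2}
$$

In particular $\Gamma\preceq\Omega$.

### 3.1 The mutual information

**Theorem 1 (Dimension-free replica formula).** *Under A1 and A2, there is a constant $C$ depending only on $\kappa$ such that, for all $n,p,q\ge1$,*

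$$
\Big|\frac1{pq}I(B;Y\mid X,w_1,\dots,w_p)-\frac1q\min_{\Gamma\succ0}\Psi_\Omega(\Gamma)\Big|\le Cp^{-1/26}.
$$

We prove the theorem through five lemmas, of which the last two give its two inequalities. Replacing $b$ by $\Omega^{1/2}b$ and $\Gamma$ by $\Sigma^{1/2}\Gamma\Sigma^{1/2}$, we may assume that $\Omega=I$, and we write $\Psi=\Psi_I$. All information quantities in this subsection are conditional on the design and the side information. Both terms in the theorem lie in $[0,\kappa^2/2]$, so we may assume that $p$ is large.

The first lemma collects two known inequalities. Part (b) is the multivariate form of an inequality of Rio (2009); see Bołbotowski and Bouchitté (2025).

**Lemma 1.** *Let $\mu$ and $\nu$ be convolutions of $\mathcal N(0,I_q)$ with laws having finite second moments. Then:*

*(a) $|h(\mu)-h(\nu)|\le\sqrt q\,W_2(\mu,\nu)$;*

*(b) $W_2^2(\mu,\nu)\le4\int f\,d(\nu-\mu)$ for some $f$ with 1-Lipschitz gradient.*

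*Proof.* The HWI inequality for Lebesgue measure (Otto and Villani, 2000) states that $h(\mu)-h(\nu)\le J(\nu)^{1/2}W_2(\mu,\nu)$, where $J$ is Fisher information. Both laws have $J\le q$, which gives (a).

For (b), let $(U,V)=(U,\nabla\phi(U))$ be Brenier's optimal coupling, with $\phi$ convex. The proximal map $P$ of $\phi$ is a gradient, $\mathrm{id}-2P$ is 1-Lipschitz, and $P(U+V)=U$. Take $\nabla f(y)=y-P(2y)$. This map is 1-Lipschitz and equals $(V-U)/2$ at $(U+V)/2$. Hence

$$
f(V)-f(U)\ge|V-U|^2\int_{-1/2}^{1/2}(\tfrac12-|r|)\,dr=\tfrac14|V-U|^2. \qquad\square
$$

The next two lemmas concern a sequential experiment and need no independence among rows. Let $B$ be any random $\ell\times q$ matrix with $\mathbb E\|B\|_F^2\le\kappa\ell q$, and let $0<v\le1/\ell$. We observe

$$
y_a=B^\top x_a+z_a\quad(a=1,2,\dots),\qquad V_t=tB+Z(t)\quad(t\ge0).
$$

Here $x_a\sim\mathcal N(0,vI_\ell)$, $z_a\sim\mathcal N(0,I_q)$ and the standard matrix Brownian motion $Z$ are independent of each other, of $B$ and of the side information. Let $\mathcal F_{m,t}$ be generated by the side information, $(x_a,y_a)_{a\le m}$ and $(V_{t'})_{t'\le t}$. For given $(m,t)$, put

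$$
\Delta=B-\mathbb E[B\mid\mathcal F_{m,t}],\qquad M=v\,\mathbb E[\Delta^\top\Delta\mid\mathcal F_{m,t}],\qquad Q=I+M .
$$

Let $\nu$ be the law of the prediction error $\Delta^\top x_{m+1}+z_{m+1}$ given $\mathcal F_{m,t}$ and $x_{m+1}$.

Fix $0<\eta\le1/2$ with $\ell\ge\eta^{-7}$, and set

$$
L=\lceil\eta^{-24}\rceil,\qquad N=\lceil2\eta^{-10}\rceil,\qquad\tau=\eta^8,\qquad\lambda=\eta^{-3}.
$$

The bracket $\langle\cdot\rangle$ denotes expectation, followed by averaging over $t\in[0,\eta]$ and over $m$ in any $L$ consecutive non-negative integers. For $1\le i\le N$, let $U_i=\Delta^\top x_{m+i}$ and

$$
\mathcal G_i=\sigma(\mathcal F_{m+i-1,t},x_{m+1},\dots,x_{m+N}),\qquad\mathcal H_i=\sigma(\mathcal F_{m+i-1,t+\tau},x_{m+1},\dots,x_{m+N}).
$$

Lemma 2 says that a little more data hardly changes the first two conditional moments of $U_i$.

**Lemma 2 (Stability).** *For $1\le i\le N$,*

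$$
\big\langle|\mathbb E[U_i\mid\mathcal G_i]|^2\big\rangle\lesssim\eta^{14}q,\qquad\big\langle\|\mathbb E[U_iU_i^\top\mid\mathcal H_i]-M\|_1\big\rangle\lesssim\eta^2q .
$$

*Proof.* If $\phi(m,t)\in[0,K]$ is non-increasing in both arguments, telescoping gives

$$
\langle\phi(m,t)-\phi(m+m',t+t')\rangle\le K(m'/L+t'/\eta). \tag{3}
$$

Let $d=\ell q$, let $\beta\in\mathbb R^d$ stack the rows of $B$, and write $\mu$ and $\mathbf C$ for its conditional mean and covariance given $\mathcal F_{m,t}$. The function $e(m,t)=\mathbb E\,\mathrm{tr}\,\mathbf C\le\kappa d$ is non-increasing. We have

$$
\mathbb E|\mathbb E[U_i\mid\mathcal G_i]|^2=v\{e(m,t)-e(m+i-1,t)\},
$$

so (3) gives the first claim.

For the second claim, let primes denote quantities at $(m+N,t+\tau)$, and put $G=\mathbf C(I+\mathbf C/\lambda)^{-1}$. Then $G\preceq\mathbf C$ and $G\preceq\lambda I$. Given $\mathcal F_{m,t}$, the matrix $G$ is the error covariance of the best affine estimator of $\beta$ from $V_{t+1/\lambda}-V_t$. Hence $\mathbb E\,\mathrm{tr}\,G\ge e(m,t+1/\lambda)$, and (3) gives

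$$
\langle\|\mathbf C-G\|_1\rangle+\langle\|\mathbf C'-G'\|_1\rangle\lesssim\eta^2d. \tag{4}
$$

The map $\mathbf C\mapsto G$ is operator monotone and operator concave, and $\mathbb E[\mathbf C'\mid\mathcal F_{m,t}]\preceq\mathbf C$. Therefore $D=G-\mathbb E[G'\mid\mathcal F_{m,t}]\succeq0$, and $\mathrm{tr}(GD)\le\lambda\,\mathrm{tr}D$. With $\phi=\mathbb E\,\mathrm{tr}(2\lambda G-G^2)\in[0,2\lambda\kappa d]$, it follows that

$$
\mathbb E\|G'-G\|_F^2=\mathbb E\|G'\|_F^2-\mathbb E\|G\|_F^2+2\,\mathbb E\,\mathrm{tr}(GD)\le\phi-\phi'.
$$

This holds for any two nested $\sigma$-fields, so $\phi$ is non-increasing. By (3), $\langle\|G'-G\|_F^2\rangle\lesssim\eta^4d$, and so $\langle\|G'-G\|_1\rangle\lesssim\eta^2d$. Also $\langle|\mu'-\mu|^2\rangle\lesssim\eta^7d$.

Let $K_i=\mathbb E[(\beta-\mu)(\beta-\mu)^\top\mid\mathcal F_{m+i-1,t+\tau}]$. This is a conditional expectation of $\mathbf C'+(\mu'-\mu)(\mu'-\mu)^\top$. Jensen's inequality and the preceding bounds give

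$$
\langle\|K_i-G\|_1\rangle\lesssim\eta^2d. \tag{5}
$$

For a symmetric $d\times d$ matrix $H$ with $q\times q$ blocks $H_{jj'}$, write $H[x]=\sum_{j,j'}x_jx_{j'}H_{jj'}$. For $x\sim\mathcal N(0,vI_\ell)$,

$$
\mathbb E_x\|H[x]\|_1\le v\|H\|_1,\qquad\mathbb E_x\|H[x]-\mathbb E_xH[x]\|_F^2\le2v^2\|H\|_F^2 .
$$

The first bound follows by splitting $H$ into positive and negative parts. The second is the variance bound for Gaussian quadratic forms, applied entrywise.

With $x=x_{m+i}$, we have $\mathbb E[U_iU_i^\top\mid\mathcal H_i]=K_i[x]$ and $M=\mathbb E_x\mathbf C[x]$. Using $\|G\|_F^2\le\lambda\,\mathrm{tr}\,G$,

$$
\mathbb E\|K_i[x]-M\|_1\le v\,\mathbb E\|K_i-G\|_1+q\sqrt{2\lambda\kappa/\ell}+v\,\mathbb E\|G-\mathbf C\|_1 .
$$

The claim follows from (4), (5) and $\lambda/\ell\le\eta^4$. $\square$

We now show that $\nu$ is nearly Gaussian. We write the new covariate vector as a normalized sum of $N$ independent ones and apply Lindeberg's method. A third-order Taylor remainder would grow too quickly with $q$, so we stop at second order. This suffices because the Hessian sees each summand only through a very noisy observation of it, which Lemma 2 controls.

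**Lemma 3 (Predictive central limit theorem).** *For every $q$, $\ \langle W_2^2(\nu,\mathcal N(0,Q))\rangle\lesssim\eta^2q$.*

*Proof.* Put $\xi_i=U_i+z_{m+i}$ and $S_i=N^{-1/2}\sum_{j\le i}\xi_j$. Then $S_{i-1}$ is $\mathcal G_i$-measurable, and $\mathbb E|S_i|^2\le\mathbb E|\xi_i|^2=\mathbb E\,\mathrm{tr}\,Q\lesssim q$. The vector $N^{-1/2}\sum_ix_{m+i}$ is again $\mathcal N(0,vI)$, so we may replace $\nu$ by the law of $S_N$ given $\mathcal G_1$.

By Lemma 1(b), it suffices to bound $\langle f(S_N)-\int f\,d\mathcal N(0,Q)\rangle$ for $\mathcal G_1$-measurable functions $f$ with 1-Lipschitz gradient. Measurability causes no difficulty, since a countable dense family of such $f$ suffices. Both laws are centered, so we may take $f(0)=0$ and $\nabla f(0)=0$.

*Smoothing.* Let $P_af(y)=\mathbb E_gf(y+\sqrt a\,Q^{1/2}g)$ with $g\sim\mathcal N(0,I_q)$. For $0\le u\le1$ put

$$
f_u=\eta^{-2}\int_{\eta^2}^{2\eta^2}P_{u+a}f\,da .
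$$

These functions are smooth, with $\|\nabla^2f_u\|_{\rm op}\le1$ and $|\nabla f_u(y)|\le|y|+\sqrt{2\,\mathrm{tr}\,Q}$. The heat equation gives

$$
\dot f_u:=\partial_uf_u=\tfrac12\mathrm{tr}(Q\nabla^2f_u)=\eta^{-2}(P_{u+2\eta^2}f-P_{u+\eta^2}f).
$$

The last expression shows that

$$
|\nabla\dot f_u|\le\eta^{-1}\sqrt{\mathrm{tr}\,Q},\qquad|\partial_u\dot f_u|\le\eta^{-2}\,\mathrm{tr}\,Q. \tag{6}
$$

Since $|f_0-f|\le\eta^2\mathrm{tr}\,Q$ and $\int f_0\,d\mathcal N(0,Q)=f_1(0)$, it remains to bound $\langle f_0(S_N)-f_1(0)\rangle$.

*Telescoping.* Let $u_i=1-i/N$ and $S_{i,r}=S_{i-1}+r\xi_i/\sqrt N$. By Taylor's formula, $f_{u_i}(S_i)-f_{u_{i-1}}(S_{i-1})$ is the sum of

$$
T_{i1}=N^{-1/2}\,\xi_i^\top\nabla f_{u_i}(S_{i-1}),
$$

$$
T_{i2}=\frac1N\int_0^1(1-r)\,\mathrm{tr}\big[(\xi_i\xi_i^\top-Q)\nabla^2f_{u_i}(S_{i,r})\big]dr,
$$

$$
T_{i3}=\frac2N\int_0^1(1-r)\dot f_{u_i}(S_{i,r})\,dr-\int_{u_i}^{u_{i-1}}\dot f_u(S_{i-1})\,du .
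$$

Conditioning on $\mathcal G_i$ and using Lemma 2, we get $\sum_i|\langle T_{i1}\rangle|\lesssim\sqrt N\eta^7q\lesssim\eta^2q$. By (6),

$$
\sum_i\langle|T_{i3}|\rangle\lesssim \frac{q}{\eta\sqrt N}+\frac{q}{\eta^2N}\lesssim\eta^2q .
$$

By Lemma 2 again, the proof is complete once we show that, for each $r\in[0,1]$,

$$
\big|\mathbb E\,\mathrm{tr}[(\xi_i\xi_i^\top-Q)\nabla^2f_{u_i}(S_{i,r})]\big|\le\mathbb E\|\mathbb E[U_iU_i^\top\mid\mathcal H_i]-M\|_1+C\eta^2q. \tag{7}
$$

*The second-order term.* Write $x=x_{m+i}$ and $a=r/\sqrt N$. The length and direction of $x$ are independent, and $\mathbb E[|x|^2;|x|^2>2]\le4/\ell$. So the event $\{|x|^2>2\}$ contributes at most $Cq/\ell$ to (7). We work on its complement, which lies in $\mathcal G_i$.

Because $Q\succeq I$, the smoothing in $f_{u_i}$ includes a convolution with $\mathcal N(0,\eta^2I)$. Hence

$$
\nabla^2f_{u_i}(S_{i,r})=\mathbb E_gH(o),\qquad o=a\xi_i+\eta g,
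$$

where $H$ is a $\mathcal G_i$-measurable function with $\|H\|_{\rm op}\le1$ and $g$ is an independent standard Gaussian vector.

Write $o=aU_i+\zeta$ with $\zeta=az_{m+i}+\eta g$. Decompose $z_{m+i}=\mathbb E[z_{m+i}\mid\zeta]+z'$. Then $z'\sim\mathcal N(0,(1-\rho)I)$ is independent of $(\mathcal G_i,U_i,o)$, where $\rho=a^2/(a^2+\eta^2)\le\eta^8$. Replacing $\xi_i$ by $U_i+z'$ in $\xi_i\xi_i^\top$ costs at most $C\sqrt\rho\,q$ in expected trace norm. Integrating out $z'$ and conditioning on $(\mathcal G_i,o)$, we bound the left side of (7) by

$$
\mathbb E\big[\|\mathbb E[U_iU_i^\top\mid\mathcal G_i,o]-M\|_1;\ |x|^2\le2\big]+C\eta^2q .
$$

Finally, $o$ can be simulated from $\mathcal H_i$. Indeed, the $\mathcal H_i$-measurable vector

$$
a\big\{\tau^{-1}(V_{t+\tau}-V_t)-\mathbb E[B\mid\mathcal F_{m,t}]\big\}^\top x
$$

is, given $(\mathcal G_i,B)$, equal to $aU_i$ plus isotropic Gaussian noise. The variance of this noise is $a^2|x|^2/\tau\le2/(N\tau)\le\eta^2$. Adding independent noise to raise the variance to $a^2+\eta^2$ reproduces the joint law of $o$ with $(\mathcal G_i,B)$. Jensen's inequality for the trace norm now gives (7). $\square$

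We return to model (1) with i.i.d. rows.

**Lemma 4 (Upper bound).** $I(B;Y)\le p\min\Psi+\kappa q(\sqrt n+1)$.

*Proof.* Let $\Gamma\preceq I$ minimize $\Psi$, and put $K=\frac12(\mathrm{tr}\,\Gamma-\log\det\Gamma-q)$. Consider $m$ regression observations, together with a direct Gaussian observation of each row with matrix $r\Gamma/p$. Let $\Phi(m,r)$ be the information they carry about $B$. Let $\bar M$ be the expected posterior covariance of a row, and put $a(m,r)=\mathrm{tr}(\Gamma\bar M)\in[0,\kappa q]$. This is non-increasing in $r$.

The Gaussian maximum entropy bound and the concavity of $\log\det$ give

$$
\Phi(m+1,r)-\Phi(m,r)\le\tfrac12\log\det(I+\bar M)\le K+\tfrac12a(m,r).
$$

The I-MMSE identity gives $\Phi(m,r+1)-\Phi(m,r)\ge\frac12a(m,r+1)$. Subtract, take $r=n+j-m-1$, and sum over $0\le m<n$:

$$
\Phi(n,j)-\Phi(0,n+j)\le nK+\tfrac12\sum_{m<n}\{a(m,n+j-m-1)-a(m,n+j-m)\}.
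$$

Now average over $0\le j<\lceil\sqrt n\rceil$. For each $m$ the terms telescope in $j$, so the last term averages to at most $\sqrt n\,\kappa q/2$. To finish, use $I(B;Y)\le\Phi(n,j)$ and $\Phi(0,n+j)\le p\psi(\delta\Gamma)+j\kappa q/2$. $\square$

For the lower bound we grow the model one covariate at a time. Up to a small error, each step adds at least the value of $\Psi$ at a *random* matrix. That value is at least $\min\Psi$, so the random matrix need not concentrate.

**Lemma 5 (Lower bound).** $I(B;Y)\ge p\min\Psi-Cp^{25/26}q$.

*Proof.* Take $\eta=p^{-1/26}$ and $\eta p\le\ell<p$, so that $L\le2\eta\ell$. In the sequential experiment with $\ell$ i.i.d. rows and design variance $v$, let $J(m,\ell,v)$ be the information about $B$ in $m$ observations and $V_t$. Fix $v=1/(\ell+1)$ and define

$$
\begin{aligned}
A_m&=J(m+1,\ell+1,v)-J(m+1,\ell,v),\\
O_m&=J(m+1,\ell,v)-J(m,\ell,v),\\
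R_m&=J(m+1,\ell,1/\ell)-J(m+1,\ell,v).
\end{aligned}
$$

These non-negative quantities are the effects of adding a covariate, adding an observation and rescaling the design. We bound them for $|m-\delta\ell|\le L+\kappa$, in terms of $\Gamma=Q^{-1}$ and $\mathcal W=W_2(\nu,\mathcal N(0,Q))$.

*Adding an observation.* We have $O_m=\mathbb Eh(\nu)-h(\mathcal N(0,I))$. By Lemma 1(a),

$$
O_m\ge-\tfrac12\mathbb E\log\det\Gamma-\sqrt q\,\mathbb E\mathcal W .
$$

*Adding a covariate.* By the chain rule, $A_m$ is the information in all the data about the new row $b$. Discarding the direct observation of $b$ can only reduce it.

Let $r$ be the length of the new design column. Rotate the $m+1$ observations so that this column becomes $(0,\dots,0,r)^\top$. The old design and the noise keep their joint law and remain independent of $r$. The first $m$ observations no longer involve $b$. After centering, the last one is $rb$ plus conditionally independent noise with law $\nu$.

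The information it carries is the entropy of this sum minus $h(\nu)$. Convolution does not increase $W_2$, so two applications of Lemma 1(a) give

$$
A_m\ge\mathbb E\psi(r^2\Gamma)-2\sqrt q\,\mathbb E\mathcal W\ge\mathbb E\psi(\delta\Gamma)-2\sqrt q\,\mathbb E\mathcal W-C\eta q .
$$

The last step uses $\Gamma\preceq I$, the I-MMSE identity and $\mathbb E|r^2-\delta|\lesssim\eta$.

*Rescaling.* $J$ is concave in $v$. By the I-MMSE identity and the exchangeability of observations,

$$
R_m\le\frac{m+1}{2\ell}\,\mathbb E\,\mathrm{tr}\,\mathrm{Cov}(B^\top x_{m+1}\mid\mathcal F_{m+1,t}).
$$

Estimating $U_1$ by $(I-\Gamma)(U_1+z_{m+1})$ has mean squared error $\mathbb E\,\mathrm{tr}\{\Gamma M\Gamma+(I-\Gamma)^2\}=\mathbb E\,\mathrm{tr}(I-\Gamma)$. Hence

$$
R_m\le\tfrac\delta2\,\mathbb E\,\mathrm{tr}(I-\Gamma)+C\eta q\lesssim q .
$$

Together, the three bounds give

$$
A_m+\delta O_m-R_m\ge\mathbb E\Psi(\Gamma)-C\sqrt q\,\mathbb E\mathcal W-C\eta q. \tag{8}
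$$

*Summation.* Let $u$ and $t$ be independent and uniform on $[0,L]$ and $[0,\eta]$. Put $m_\ell=\lfloor\delta\ell+u\rfloor$ and $\Phi_\ell=\mathbb E_{u,t}J(m_\ell+1,\ell,1/\ell)$. Then

$$
\Phi_{\ell+1}-\Phi_\ell=\mathbb E_{u,t}\Big[A_{m_{\ell+1}}+\sum_{m_\ell<m\le m_{\ell+1}}O_m-R_{m_\ell}\Big].
$$

For each integer $m\in[\delta(\ell+1),\delta\ell+L-1]$, the terms $A_m$, $O_m$ and $R_m$ receive weights exactly $1/L$, $\delta/L$ and $1/L$. There are between $L-\delta-1$ and $L$ such integers. The remaining $A$ and $O$ terms are non-negative, and the remaining $R$ terms total at most $Cq/L$.

Therefore (8) and Lemma 3 give $\Phi_{\ell+1}-\Phi_\ell\ge\min\Psi-C\eta q$. Summing over $\ell$ and using $\min\Psi\lesssim q$, we get $\Phi_p\ge p\min\Psi-C\eta pq$. On the other hand, the extra observations and $V_t$ add little information:

$$
\Phi_p\le I(B;Y)+(L+1)\kappa q/2+\eta\kappa pq/2 .
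$$

This proves the lemma, and with it Theorem 1. $\square$

### 3.2 Marginal posteriors

We now assume A1, A3 and A4. Limits are taken as $p\to\infty$, along any sequence of $(n,q)$ and laws of $\Omega_*$ that these assumptions allow. Given $\Omega$, Assumption A2 holds with a larger constant.

**Lemma 6 (Uniqueness).** *Fix $n,p,q$ and $\Omega_*$, and take no side information. For almost every $s$, the function $\Psi_{s\Omega_*}$ has a unique minimizer.*

*Proof.* Let $F(\Omega)=\min\Psi_\Omega$. Apply Theorem 1 to sizes $(an,ap)$ with integer $a\to\infty$. This shows that $F$ is a limit of normalized mutual informations. Conditionally independent observations have diminishing returns, so $F$ is monotone and

$$
F(\Omega+H_1+H_2)+F(\Omega)\le F(\Omega+H_1)+F(\Omega+H_2)\qquad(H_1,H_2\succeq0). \tag{9}
$$

The monotone map $s\mapsto F(s\Omega_*)$ is differentiable almost everywhere. Take such an $s$, and let $\Gamma_1,\Gamma_2$ be minimizers at $\Omega=s\Omega_*$. The smooth function $\Omega'\mapsto\Psi_{\Omega'}(\Gamma_i)$ lies above $F$ and touches it at $\Omega$. Its gradient there is $D_i=\frac\delta2(\Sigma-\Sigma\Gamma_i\Sigma)$. In particular,

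$$
F((1+\epsilon)\Omega)-F(\Omega)=\epsilon\,\mathrm{tr}(D_2\Omega)+o(\epsilon).
$$

For $0\preceq H\preceq\Omega$, apply (9) to $\epsilon H$ and $\epsilon(\Omega-H)$. This gives $\mathrm{tr}(D_2\Omega)\le\mathrm{tr}(D_1H)+\mathrm{tr}(D_2(\Omega-H))$, that is, $\mathrm{tr}((D_1-D_2)H)\ge0$. Exchanging the indices shows that $D_1=D_2$. $\square$

Call the minimizer $\Gamma_\Omega$. The *single-row model* is

$$
y^\circ=b+(\delta\Gamma_\Omega)^{-1/2}z,\qquad b\sim\pi^{\otimes q},\quad z\sim\mathcal N(0,I_q),
$$

with $\Omega$ observed. From here on, $b_k$ denotes the $k$th coordinate of $b$. If $\Omega$ is random, expectations below average over it, and conditioning on $(X,Y)$ means using the hierarchical posterior in which $\Omega$ is unknown.

**Theorem 2 (Reduction to a single row).** *Under A1, A3 and A4, for every measurable $\varphi:\mathbb R\to[0,1]$ and every continuous $g:[0,1]\to\mathbb R$,*

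$$
\int_1^2\Big|\frac1{pq}\sum_{j,k}\mathbb E\,g\big(\mathbb E[\varphi(\beta_{jk})\mid X,Y]\big)-\frac1q\sum_k\mathbb E\,g\big(\mathbb E[\varphi(b_k)\mid y^\circ,\Omega]\big)\Big|\,ds\longrightarrow0 .
$$

Taking $\varphi$ to be an indicator describes posterior distribution functions. Taking it to be the conditional slab probability describes posterior inclusion probabilities.

We will differentiate Theorem 1 with respect to an amount of side information. For this we must know that a small amount of it does not change the marginal posteriors. Index the coefficients by $i=(j,k)$. Let $T=(\Omega_*,(T_i)_i)$, where the pairs $(\beta_i,T_i)$ are i.i.d. and independent of $(X,\Omega_*,E)$. Let $T_{-i}$ be $T$ without $T_i$.

**Lemma 7 (Small amounts of information).** *There is a non-decreasing function $\omega$ with $\omega(0+)=0$, depending only on $(\kappa,\pi)$, with the following property. If $I(T;Y\mid X)\le\iota pq$ for all $s\in[1,2]$, then*

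$$
\int_1^2\frac1{pq}\sum_i\mathbb E\big(\mathbb E[\varphi(\beta_i)\mid X,Y,T_{-i}]-\mathbb E[\varphi(\beta_i)\mid X,Y]\big)^2ds\le\omega(\iota+1/p).
$$

*Proof.* We may assume that $\iota$ is positive and small. Fix $s$, and let $Y_u$ be $Y$ plus independent $\mathcal N(0,u)$ entries. Let $\varrho$ and $\varrho^T$ be the gradients of the log-densities of $Y_u$ given $X$ and given $(X,T)$. De Bruijn's identity says that

$$
-\partial_uI(T;Y_u\mid X)=\tfrac12\mathbb E\|\varrho^T-\varrho\|_F^2 .
$$

So $\mathbb E\|\varrho^T-\varrho\|_F^2\le2\sqrt\iota\,pq$ for some $u\le\sqrt\iota$, which we fix.

The coefficient $\beta_i$ enters $Y_u$ along the direction $X_je_k^\top$, where $X_j$ is the $j$th column of $X$. The coordinate of $Y_u$ in that direction is $a\beta_i+\zeta$, with $a=|X_j|$. Let $Y^\perp$ be the orthogonal component. Then $\beta_i$ is independent of $(X,Y^\perp,T_{-i},\zeta)$.

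Let $f$ and $\tilde f$ be the densities of $\zeta$ given $(X,Y^\perp)$ and given $(X,Y^\perp,T_{-i})$. Both are location mixtures of $\mathcal N(0,1/(2\kappa))$, because $\Sigma\succeq I/(2\kappa)$. Let $\pi_a$ be the law of $a\beta_i$, and define the relative Fisher information

$$
\mathcal J_i=\int(\tilde f*\pi_a)\Big\{\Big(\log\frac{\tilde f*\pi_a}{f*\pi_a}\Big)'\Big\}^2 .
$$

The event $\mathcal X=\{\|X\|_{\rm op}\le C,\ \min_j|X_j|\ge1/C\}$ has probability tending to one, and on it $\mathbb E[\zeta^2\mid X]\lesssim1$. The score of $Y_u$ given $(X,T_{-i})$ is $\mathbb E[\varrho^T\mid X,Y_u,T_{-i}]$. Jensen's inequality therefore gives

$$
\sum_i\mathbb E[\mathcal J_i;\mathcal X]\lesssim\mathbb E\big[\|X^\top(\varrho^T-\varrho)\|_F^2;\mathcal X\big]\lesssim\sqrt\iota\,pq .
$$

Now consider any sequence of pairs of such mixtures, with bounded second moments, with $a\in[1/C,C]$, and with $\mathcal J\to0$. Along a subsequence, $a$ converges and the mixing measures converge weakly. The densities and their derivatives then converge pointwise. By Fatou's lemma, the limits satisfy $\tilde f*\pi_a=f*\pi_a$. The characteristic function of $\pi$ is analytic, so its zeros are isolated, and the limits satisfy $\tilde f=f$. Scheffé's lemma gives $\int|\tilde f-f|\to0$.

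Together with Markov's inequality, this shows that

$$
\frac1{pq}\sum_i\mathbb E\int|\tilde f-f|\le\omega_0(\iota+1/p),
$$

for a non-decreasing $\omega_0$ with $\omega_0(0+)=0$ that depends only on $(\kappa,\pi)$.

If $\zeta$ were drawn from $f$ in place of $\tilde f$, the law of $(\beta_i,X,Y_u)$ would be unchanged and $T_{-i}$ would carry no further information about $\beta_i$. Hence, given $(X,Y_u)$, observing $T_{-i}$ lowers the quadratic Bayes risk for $\varphi(\beta_i)$ by at most $\mathbb E\int|\tilde f-f|$.

Let $r(s)$ and $r_T(s)$ be the average Bayes risks given $(X,Y)$ and given $(X,Y,T_{-i})$. The integrand in the lemma is $r(s)-r_T(s)$. Since $\Sigma+uI\preceq\{(s-4\kappa\sqrt\iota)\Omega_*\}^{-1}$ and extra noise cannot lower a Bayes risk,

$$
r(s)\le r_T(s-4\kappa\sqrt\iota)+\omega_0(\iota+1/p).
$$

The function $r_T$ takes values in $[0,1]$, so $\int_1^2(r-r_T)\,ds\le4\kappa\sqrt\iota+\omega_0(\iota+1/p)$. $\square$

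*Proof of Theorem 2.* Suppose first that $\Omega_*$ is unknown. Clip the entries of $\Omega^\circ$ to $[-\kappa,\kappa]$ and round them to multiples of $1/(pq)$. Then project onto the convex set of symmetric matrices with eigenvalues in $[1/\kappa,\kappa]$. The result $\tilde\Omega$ has entropy $O(d_p\log(pq))$, and $\mathbb E\|\tilde\Omega-\Omega_*\|_F^2=o(q)$. The Kullback–Leibler divergence between the corresponding Gaussian laws is at most $C\|\tilde\Omega-\Omega_*\|_F^2$. Hence

$$
I(\Omega_*;Y\mid X)\le I(\Omega_*;E)\lesssim d_p\log(pq)+n\,\mathbb E\|\tilde\Omega-\Omega_*\|_F^2=o(pq).
$$

By Lemma 7 with $T=\Omega_*$, we may condition on $\Omega_*$. It thus suffices to prove the theorem for known $\Omega_*$, uniformly in that matrix.

Fix $c\in[0,1/2]$ and put $\chi=1/4+c\varphi$. With probability $\epsilon$, let $T_i$ be a Bernoulli$(\chi(\beta_i))$ variable, and otherwise let it be blank. Put $G_p(s,\epsilon)=I(B;Y,T\mid X)/(pq)$. Writing $\mathsf H$ for binary entropy, and differentiating in each of the $pq$ revelation probabilities, we find

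$$
\partial_\epsilon G_p=\frac1{pq}\sum_i\mathbb E\,\mathsf H\big(\mathbb E[\chi(\beta_i)\mid X,Y,T_{-i}]\big)-\int\mathsf H(\chi)\,d\pi. \tag{10}
$$

Let $D_p(s,\epsilon)=\{G_p(s,\epsilon)-G_p(s,0)\}/\epsilon$, and let $D_p(s,0)$ be the derivative at zero. We have $I(T;Y\mid X)\le\epsilon pq$, and $\mathsf H$ is Lipschitz on $[1/4,3/4]$. With $\omega_1=C\sqrt\omega$, Lemma 7 gives

$$
\int_1^2|D_p(s,\epsilon)-D_p(s,0)|\,ds\le\omega_1(\epsilon+1/p). \tag{11}
$$

Apply Theorem 1 with $w_j=(T_{jk})_{k\le q}$. It gives $|G_p-G_\infty|\lesssim p^{-1/26}$, where

$$
G_\infty(s,\epsilon)=q^{-1}\big\{I(b;w)+\min\Psi_{s\Omega_*}\big\}.
$$

Let $D_\infty$ be the corresponding difference quotient. The function being minimized is a polynomial in $\epsilon$ with coefficients continuous in $\Gamma$, and its minimizers stay in a compact set. By Lemma 6 and Danskin's envelope theorem, for almost every $s$,

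$$
D_\infty(s,0+)=\frac1q\sum_k\mathbb E\,\mathsf H\big(\mathbb E[\chi(b_k)\mid y^\circ]\big)-\int\mathsf H(\chi)\,d\pi. \tag{12}
$$

Next apply (11) at sizes $(an,ap)$ with $q$ fixed, and let $a\to\infty$. This gives $\int_1^2|D_\infty(s,\epsilon)-D_\infty(s,\epsilon')|\,ds\le2\omega_1(2\epsilon)$ for $0<\epsilon'<\epsilon$. Fatou's lemma extends the bound to $\epsilon'=0+$. Altogether,

$$
\int_1^2|D_p(s,0)-D_\infty(s,0+)|\,ds\le\omega_1(\epsilon+1/p)+2\omega_1(2\epsilon)+Cp^{-1/26}/\epsilon .
$$

Take $\epsilon=p^{-1/52}$. By (10) and (12), the theorem holds for $g(x)=\mathsf H(1/4+cx)$, uniformly in $\Omega_*$.

The functions $g$ for which it holds form a closed linear subspace of $C[0,1]$. Difference quotients in $c$ at zero show that this subspace contains $\mathsf H^{(r)}(1/4)\,x^r$ for every $r\ge0$. None of these coefficients vanishes: $\mathsf H(1/4)>0$, $\mathsf H'(1/4)=\log3$, and for $r\ge2$,

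$$
\mathsf H^{(r)}(1/4)=-(r-2)!\,\{(4/3)^{r-1}+(-1)^r4^{r-1}\}.
$$

The Weierstrass approximation theorem completes the proof. $\square$

**Corollary 1 (Estimation error).** *Let $\mathcal R=(pq)^{-1}\mathbb E\|B-\mathbb E[B\mid X,Y]\|_F^2$. Under A1, A3 and A4,*

$$
\int_1^2\Big|\mathcal R-\frac1q\,\mathbb E\,\mathrm{tr}(\Gamma_\Omega^{-1}-\Sigma)\Big|\,ds\longrightarrow0 .
$$

*Proof.* Clip the quantities being estimated to $[-K,K]$, and apply Theorem 2 with $g(x)=x^2$ after an affine rescaling. In either model, clipping changes the root Bayes risk by at most $(\int_{|x|>K}x^2d\pi)^{1/2}$. Let $K\to\infty$, and use (2) to evaluate the risk in the single-row model. $\square$

### 3.3 Comparison with known results

**Single-outcome regression.** For $q=1$, Theorem 1 is the formula of Tanaka and of Guo and Verdú. Equation (2) becomes their scalar equation for the effective noise level.

**A fixed number of responses.** For fixed $q$, Theorem 1 is the linear-model counterpart of the formula of Aubin et al. (2018). Its new content is that the error is uniform in $q$, in the row prior and in $\Omega$. No correction appears at $q\asymp n$ or beyond, even though all responses share one design matrix.

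**Separate regressions.** Let $\mathcal R_{\rm sep}$ be the Bayes risk per coefficient when each column $B_k$ is estimated from $(X,Y_k)$ and the true variance $\sigma_{kk}$. For known $\Omega$, Corollary 1 with $q=1$ evaluates this risk column by column, so the gain from joint modeling is determined exactly. An elementary argument shows that the gain does not vanish.

**Proposition 1.** *Under A1, A3 and A4, there is $c>0$ depending only on $(\kappa,\pi)$ such that*

$$
\mathcal R_{\rm sep}-\mathcal R\ge\frac cq\,\mathbb E\sum_{k\ne l}\sigma_{kl}^2-o(1),
$$

*where the remainder tends to zero in $L^1([1,2],ds)$.*

*Proof.* By the first step in the proof of Theorem 2, together with clipping, we may take $\Omega$ to be known. Fix $k$. Let $a$ be the $k$th column of $\Sigma$ with its $k$th entry set to zero, and put

$$
e=B_k-\mathbb E[B_k\mid X,Y_k],\qquad S=X^\top(Ya-\mathbb E[Ya\mid X,Y_k]).
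$$

Given $X$, the vector $Ya$ is $(|a|^2/\sigma_{kk})E_k$ plus a centered term independent of $(B_k,E_k)$. Therefore

$$
\mathbb E[e^\top S]=-|a|^2\,\mathbb E|Xe|^2/\sigma_{kk},\qquad\mathbb E|S|^2\le\mathbb E|X^\top Ya|^2\lesssim p|a|^2 .
$$

We also have $\mathbb E|Xe|^2\gtrsim p$ for large $p$. To see this, reveal all but $\lfloor\min(n,p)/2\rfloor$ entries of $B_k$. With probability tending to one, the remaining columns of $X$ have singular values in $[1/C,C]$. On that event each remaining entry has Bayes risk bounded below, even when all other entries are known.

Since $S$ is a function of $(X,Y)$, the Cauchy–Schwarz inequality gives $\mathbb E|\mathbb E[e\mid X,Y]|^2\gtrsim p|a|^2$. The left side is the reduction in risk for column $k$. Sum over $k$. $\square$

For the AR(1) covariance simulated by Shen and Deshpande (2022), $q^{-1}\sum_{k\ne l}\sigma_{kl}^2$ stays bounded away from zero. In the present regime, joint modeling then lowers the risk by a fixed proportion, however large $q$ is.

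### 3.4 Credible intervals

Shen and Deshpande (2022) rank intervals $[l,u]$ by the interval score (Gneiting and Raftery, 2007),

$$
(u-l)+\tfrac2\alpha(l-\beta)_++\tfrac2\alpha(\beta-u)_+ .
$$

Theorem 2 identifies its smallest achievable expectation. For fixed $\alpha\in(0,1)$, put

$$
g_\alpha(F)=\frac2\alpha\sum_{\gamma\in\{\alpha/2,\,1-\alpha/2\}}\min\{(1-\gamma)F,\ \gamma(1-F)\}.
$$

**Corollary 2 (Interval score).** *Let $\mathcal S$ be the expected score of the equal-tailed $1-\alpha$ credible intervals, averaged over the entries of $B$. No interval procedure has a smaller expected average score, and under A1, A3 and A4,*

$$
\int_1^2\Big|\mathcal S-\frac1q\sum_k\int_{\mathbb R}\mathbb E\,g_\alpha\big(\mathbb P(b_k\le x\mid y^\circ,\Omega)\big)\,dx\Big|\,ds\longrightarrow0 .
$$

*Proof.* The score is $2/\alpha$ times the sum of the quantile losses of $l$ and $u$ at levels $\alpha/2$ and $1-\alpha/2$. If the posterior distribution function is $F$, the expected quantile loss of a point $a$ at level $\gamma$ is

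$$
\int\big\{(1-\gamma)F(x)1_{x<a}+\gamma(1-F(x))1_{x\ge a}\big\}\,dx .
$$

The $\gamma$-quantile minimizes the integrand at every $x$. So the credible interval is optimal, with posterior expected score $\int g_\alpha(F(x))\,dx$.

Apply Theorem 2 with $\varphi=1_{(-\infty,x]}$. In both models, $\mathbb Eg_\alpha(F(x))\le(4/\alpha)\min\{\pi(-\infty,x],\pi(x,\infty)\}$, which is integrable in $x$. Dominated convergence finishes the proof. $\square$

When the parameters are drawn from the prior, this value is therefore a lower bound for de-biased intervals and for every version of the Bayesian bootstrap.

## 4 Discussion

Under A1, A3 and A4, and at most noise levels, the marginal posteriors in a regression with $pq$ coefficients behave on average like those of one row observed in correlated Gaussian noise. The number of responses is unrestricted when $\Omega$ is known, and an unknown sparse $\Omega$ costs nothing to first order.

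The results have several limitations. They are averages under the prior, and they concern the exact posterior, not the mode found by the mSSL algorithm. Gaussianity of the design is used in Lemmas 3 and 5. Theorem 2 says nothing about a prescribed noise level, which could lie at a phase transition. The exponent $1/26$ is far from optimized. The single-row problem has dimension $q$ and may itself be hard to compute. Intervals for the entries of $\Omega$ are not treated.

Lemma 3 assumes only a second moment bound on $B$. It may therefore also be useful for priors with dependent rows, such as the biclustering priors that Shen and Deshpande suggest for future study.
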